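# Clustering Uncertain Graphs: A (1 − 1/e + OPT/100 − ε)-Approximation for k-Median in Õ(m + kn/ε⁶) Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study k-median and k-center clustering of an undirected graph with $n$ nodes and $m$ independently present edges. The two problems maximize the average and the minimum probability that a node is connected to its center, and their optimal values are $\mathrm{OPT}^m_k,\mathrm{OPT}^c_k\in[0,1]$. For k-median, Han et al. (PVLDB 2019) obtained the ratio $1-1/e-\epsilon$ in time $\tilde O(n^2/(\epsilon^2\mathrm{OPT}^m_k)+kn^2)$. We give a randomized algorithm with ratio $1-1/e+\mathrm{OPT}^m_k/100-\epsilon$ and expected time $\tilde O(m+kn/\epsilon^6)$, however small the optimum is. The added term cannot be replaced by a positive constant unless NP ⊆ BPP. For k-center, we keep their ratio $(1-\epsilon)\mathrm{OPT}^c_k$ and reduce the dependence of the running time on $1/\mathrm{OPT}^c_k$ from quadratic to linear, up to logarithmic factors.

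## 1. INTRODUCTION

The links of sensor, social and protein interaction networks are often known only up to a probability. A natural way to cluster such a network is to choose $k$ centers and assign each node to a center to which it is likely to be connected. Ceccarello et al. [4] formalized this as the uncertain k-median and k-center problems. Han et al. [15] then improved both the guarantees and the running times.

**Limitations of Prior Art.** The results of [15] can be improved in three places. First, their k-median analysis uses submodularity alone and therefore stops at $1-1/e$. Second, their k-median time is at least quadratic in $n$ on sparse graphs, and it is cubic when $\mathrm{OPT}^m_k$ is of order $1/n$. Third, their k-center algorithm estimates probabilities as small as $(\mathrm{OPT}^c_k)^2$, and its sample size grows with the inverse of this value.

**Contributions.** We address all three points, as Table 1 shows.

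**Table 1: Ratios (with probability $1-\delta$) and expected running times**

| Problem | Source | Ratio | Time |
|---|---|---|---|
| k-median | [15] | $1-1/e-\epsilon$ | $\tilde O\big(n^2/(\epsilon^2\mathrm{OPT}^m_k)+kn^2\big)$ |
| | Theorem 3(a) | $1-1/e+\mathrm{OPT}^m_k/100-\epsilon$ | $\tilde O(m+kn/\epsilon^6)$ |
| | Theorem 3(b) | $1-1/e-\epsilon$ | $\tilde O(m+kn/\epsilon^4)$ |
| k-center | [15] | $(1-\epsilon)\mathrm{OPT}^c_k$ | $\tilde O\big((kn+m)/(\epsilon\,\mathrm{OPT}^c_k)^2\big)$ |
| | Theorem 4 | $(1-\epsilon)\mathrm{OPT}^c_k$ | $\tilde O\big(m+kn/(\epsilon^2\mathrm{OPT}^c_k)\big)$ |

First, we give a rounding procedure for k-median whose ratio exceeds $1-1/e$ by a term linear in the optimum. It needs only the multiplicative triangle inequality for connection probabilities. For algorithms that use only this inequality, a linear gain is best possible unless NP ⊆ BPP.

Second, we compute the fractional solution to be rounded without estimating all pairs. We sample single components, and we let a random threshold decide how many samples each node receives. For fixed $\epsilon$ and $m\le kn$, this saves a factor of at least $n$ over [15], up to logarithms.

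Third, for k-center we certify a connection probability of order $(\mathrm{OPT}^c_k)^2$ by estimating only probabilities of order $\mathrm{OPT}^c_k$. The certificate comes from the recently proved Kozma–Nitzan inequality.

Our results are theoretical, and we report no experiments.

## 2. PRELIMINARIES

### 2.1 Problem Definition

An uncertain graph $G=(V,E,p)$ is a simple undirected graph in which each edge $e$ is present independently with probability $p(e)$. One outcome is called a *world*. We write $\tau(u,v)=\Pr[u\sim v]$ for the probability that $u$ and $v$ are connected. We write $v\sim Q$ if $v$ is connected to some node of the set $Q$. The component of $v$ is $K(v)$, and its expected size is $\chi(v)=\sum_u\tau(u,v)$.

Let $1\le k<n$. A *k-clustering* consists of $k$ centers and an assignment $v\mapsto c(v)$ of nodes to centers in which every center is assigned to itself. Its values are
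$$KM=\frac1n\sum_v\tau(c(v),v),\qquad KC=\min_v\tau(c(v),v).$$
The k-median problem maximizes $KM$, and the k-center problem maximizes $KC$. Our algorithms return the assignment as well as the centers. We abbreviate
$$\mu=\mathrm{OPT}^m_k,\qquad \nu=\mathrm{OPT}^c_k,\qquad \rho=1-1/e,\qquad g(x)=\rho x+x^2/100 .$$
The function $g$ is increasing and 1-Lipschitz on $[0,1]$.

Let $f_v(C)=\max_{c\in C}\tau(c,v)$ and $F(C)=\frac1n\sum_vf_v(C)$. Then $\mu=\max_{|C|=k}F(C)$. Any node may be chosen as a center, so
$$1\le\chi(v)\le n\mu\quad\text{for all }v.\tag{1}$$

Arithmetic operations and uniform random draws have unit cost. The notation $\tilde O$ hides factors polylogarithmic in $n/(\epsilon\delta)$ and, for k-center, in $1/\nu$.

### 2.2 Existing Solutions and Tools

Both algorithms of [15] estimate $\tau$ from whole sampled worlds. The k-median algorithm then maximizes the estimate of $F$ greedily. The k-center algorithm runs the farthest-first traversal of Gonzalez [13], and its analysis uses the following inequality from [4]:
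$$\tau(u,v)\ge\tau(u,c)\,\tau(c,v).\tag{2}$$

We use four further known results.

**FACT 1 (Bernstein's inequality).** *Let $\bar Y$ be the average of $R$ independent $[0,1]$-valued variables with mean $\pi\le b$. For $0<\epsilon\le1$, we have $\Pr[|\bar Y-\pi|\ge\epsilon b]\le2\exp(-\epsilon^2bR/3)$.*

**FACT 2 (dependent rounding [18]).** *Let $\pi_1,\dots,\pi_s\in[0,1]$ have sum at most the integer $k$. In linear time one can draw a set of at most $k$ indices that misses each fixed index set $I$ with probability at most $\prod_{j\in I}(1-\pi_j)$.*

**FACT 3 (Feige [9]).** *Fix $\eta>0$. Given $k$ and a family of subsets of $U$, it is NP-hard to distinguish the case in which some $k$ sets cover $U$ from the case in which any $k$ sets cover at most $(\rho+\eta)|U|$ elements.*

**FACT 4 (Kozma–Nitzan inequality).** *In every uncertain graph, for all nodes $v,b$ and every nonempty $Q\subseteq V$,*
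$$\tau(v,b)\ge\Pr[v\sim Q]\cdot\min_{a\in Q}\tau(a,b).$$

Fact 4 was conjectured in [16] and proved in 2026. See [2, Theorem 1 and the display following it] for a proof and its history. We use it only in Section 4.

## 3. SOLVING THE K-MEDIAN PROBLEM

We first improve the ratio when $\tau$ is available from an oracle, and then remove the oracle.

### 3.1 k-Median Algorithms with an Oracle

We represent a fractional solution by a multiset $T$ of $kL$ nodes, called *tokens*. Each token stands for $1/L$ of a center. Suppose that we know lower estimates $0\le w(c,v)\le\tau(c,v)$ for all $c\in T$ and $v\in V$. Counting tokens with multiplicity, define
$$z_v(t)=\min\Big\{1,\frac{|\{c\in T:w(c,v)\ge t\}|}{L}\Big\},\qquad x_v=\int_0^1z_v(t)\,dt,\qquad \Phi_w(T)=\frac1n\sum_vx_v .$$
Thus $x_v$ is the average of the $L$ largest values $w(c,v)$. We write $\Phi$ for $\Phi_\tau$. If $T$ consists of $L$ copies of a $k$-set $C$, then $\Phi(T)=F(C)$.

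Algorithm 1 groups the tokens into bundles and opens at most one token from each. If the best tokens of $v$ lie in few bundles, this serves $v$ better than independent rounding does. If they lie in many bundles, then many bundle leaders are close to $v$. A small random sample of the leaders then gives $v$ a fallback center.

**Algorithm 1: Round$(T,w)$**, for $L$ divisible by 20.

1. For each $v$, order the tokens by non-increasing $w(\cdot,v)$. Let $T_v$ be the first $0.85L$ tokens, and let $r_v$ be the smallest value of $w(\cdot,v)$ on $T_v$.
2. Scan the nodes by non-increasing $r_v$. If at least $L/4$ tokens of $T_v$ are not yet in a bundle, make $v$ a *leader* and let all these tokens form its *bundle*. After the scan, make each remaining token a bundle by itself.
3. Set $X=\Phi_w(T)$, $\lambda=1-X/25$ and $\gamma=X/100$.
4. Independently choose a uniformly random representative token from each bundle.
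5. Apply Fact 2, giving each bundle $B$ the value $\lambda|B|/L$ and each leader the value $\gamma$.
6. Return the selected leaders and the representatives of the selected bundles, padded to $k$ distinct nodes.

There are at most $4k$ leaders. Hence the values in Step 5 sum to at most $\lambda k+4\gamma k=k$, as Fact 2 requires.

**THEOREM 1.** *If $0\le w\le\tau$, then Round returns a $k$-set $C$ with $\mathbb E[F(C)]\ge g(\Phi_w(T))$. It runs in $O(nkL\log(nL))$ time.*

PROOF. Sorting dominates the running time. For the guarantee, fix $v$ and write $r=r_v$.

Once $v$ has been scanned, at least $0.6L$ tokens of $T_v$ are in bundles. Let $d\ge1$ be the number of bundles that meet $T_v$ at that moment. The leader $u$ of such a bundle has $r_u\ge r$, and some token lies in $T_u\cap T_v$. By (2), $\tau(u,v)\ge r^2$.

Fix $t\in(0,1]$ and put $z=z_v(t)$. Let $Z$ be the first $zL$ tokens in the order of $v$, and let $a_B=|Z\cap B|/L$, so that $\sum_Ba_B=z$. We have $f_v(C)\ge t$ if a selected bundle has its representative in $Z$. When $t\le r^2$, selecting one of the $d$ leaders also suffices. Applying Fact 2 for fixed representatives and then averaging over them gives
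$$\Pr[f_v(C)<t]\le(1-\gamma)^{d\,\mathbf 1[t\le r^2]}\prod_B(1-\lambda a_B).$$
If $t\le r$, then $Z\supseteq T_v$, and Cauchy–Schwarz gives $\sum_Ba_B^2\ge0.36/d$. Using $1-a\le e^{-a-a^2/2}$ and $\lambda\ge0.96$, we obtain
$$\Pr[f_v(C)\ge t]\ge1-e^{-\lambda z-s(t)},\qquad s(t)=\frac{0.16}{d}\mathbf 1[t\le r]+\gamma d\,\mathbf 1[t\le r^2].\tag{3}$$
We now bound the surplus $\Delta(t)=\Pr[f_v(C)\ge t]-(1-e^{-\lambda})z_v(t)$ on two ranges.

*The range $t>r$.* Here $z\le0.85$, so
$$\Delta(t)\ge z\int_0^\lambda(e^{-zy}-e^{-y})\,dy\ge z\int_0^{0.96}(e^{-0.85y}-e^{-y})\,dy\ge0.039z.$$
(The last integral equals $0.03913\ldots$) Since $\int_r^1z_v(t)\,dt\ge\max\{0,x_v-r\}$ and $X\le1$,
$$\int_r^1\Delta(t)\,dt\ge0.039X(x_v-r).\tag{4}$$

*The range $t\le r$.* Concavity gives $1-e^{-\lambda z}\ge(1-e^{-\lambda})z$. Together with (3), this yields $\Delta(t)\ge(1-e^{-s(t)})/e\ge0$. We claim that
$$\int_0^r\Delta(t)\,dt\ge0.039Xr-0.013X^2.\tag{5}$$
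If $r\le X/3$, the right side is not positive. Otherwise set
$$s_1=\min\{0.16/d,\ 0.08\sqrt{Xr}\},\qquad s_2=\min\{\gamma d,\ 0.08\sqrt{X/r}\}.$$
Then $rs_1+r^2s_2\ge0.08\sqrt X\,r^{3/2}$. Indeed, if either minimum equals its second argument, that term alone gives the bound. If neither does, the bound is the AM–GM inequality.

Also $s_1+s_2\le0.08(1+\sqrt3)<0.22$, and $1-e^{-s}\ge0.89s$ on $[0,0.22]$. Since $s(t)\ge s_1+s_2\mathbf 1[t\le r^2]$ on this range,
$$\int_0^r\Delta(t)\,dt\ge\frac{0.89}{e}(rs_1+r^2s_2)\ge0.026\sqrt X\,r^{3/2}\ge0.026\Big(\frac32Xr-\frac12X^2\Big).$$
The last step bounds a convex function of $r$ by its tangent at $r=X$. This proves (5).

Adding (4) and (5) gives
$$\mathbb E[f_v(C)]\ge(1-e^{-\lambda})x_v+0.039Xx_v-0.013X^2 .$$
The average of $x_v$ is $X$, so $\mathbb E[F(C)]\ge(1-e^{-\lambda})X+0.026X^2$. Finally,
$$1-e^{-\lambda}=\rho-\frac{e^{X/25}-1}{e}\ge\rho-\frac{e^{1/25}-1}{e}X\ge\rho-0.016X .$$
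Hence $\mathbb E[F(C)]\ge\rho X+0.01X^2$. □

The proof uses no property of $\tau$ beyond symmetry and (2). Call a symmetric matrix with entries in $[0,1]$ and unit diagonal a *product matrix* if it satisfies (2).

**COROLLARY 1.** *Given any product matrix $\tau$ and $\epsilon\in(0,1)$, one can compute, in time polynomial in the input size and $1/\epsilon$, a k-clustering with $\mathbb E[KM]\ge(\rho+\mu/100-\epsilon)\mu$.*

PROOF. By linear programming, maximize $\frac1n\sum_v\int_0^1\min\{1,\sum_{c:\tau(c,v)\ge t}y_c\}\,dt$ subject to $y\ge0$ and $\sum_cy_c=k$. The maximum is at least $\mu$. Take $L=20\lceil n^2/\epsilon\rceil$, place $\lfloor Ly_c\rfloor$ tokens at each $c$, and pad to $kL$ tokens. This loses at most $n/L\le\epsilon\mu$. Apply Theorem 1 with $w=\tau$, and assign each node to its best center. □

#### 3.1.1 Hardness of Better Ratios

We next show that the gain over $\rho$ has to depend on the instance. Small edge probabilities were used to suppress long paths in [14], and we combine that device with Fact 3.

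**THEOREM 2.** *Unless NP ⊆ BPP, no randomized polynomial-time k-median algorithm achieves either of the following with probability $2/3$:*

*(a) ratio $\rho+c$ on all uncertain graphs, for a constant $c>0$;*

*(b) ratio $\rho+c\mu$ on all product matrices, for a constant $c>1/e$.*

PROOF. Take an instance of Fact 3 with $s\ge k$ sets. Let $h$ be the maximum of $|U|+s$ and a sufficiently large constant. Create one node for each set and $h^9$ copies of each element. For a center set $C$, let $\mathrm{cov}(C)$ be the number of elements covered by the sets in $C$.

(a) Join each set to all copies of its elements by edges of probability $p=h^{-7}$. A connection probability is at most the total weight of the walks between the two nodes, where a walk of length $j$ has weight $p^j$. The two-step walks from a set node have total weight at most $h^{11}p^2=h^{-3}$.

Consequently, the walks of length at least three from a copy to a set node have total weight at most $hp\cdot2h^{-3}=2p/h^2$. The walks between two distinct copies have total weight at most $2hp^2\le2p/h^2$. Set nodes and centers contribute at most $2h$ to $nF(C)$. As $ph^9=h^2$,
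$$nF(C)\le h^2\,\mathrm{cov}(C)+4h .$$
If $k$ sets cover $U$, then $n\mu\ge h^2|U|$. The assumed algorithm then finds $C$ with $\mathrm{cov}(C)\ge(\rho+c)|U|-4/h$.

(b) On the same nodes, let $\tau$ be $1/2$ between a set and the copies of its elements, and $1/4$ between all other distinct nodes. This is a product matrix, and
$$F(C)\le\frac14+\frac{\mathrm{cov}(C)}{4|U|}+2h^{-8}.$$
If $k$ sets cover $U$, then $\mu\ge1/2-h^{-8}$. The assumed algorithm then finds $C$ with $\mathrm{cov}(C)/|U|\ge\rho+(c-1/e)-O(h^{-8})$.

In both parts, computing $\mathrm{cov}(C)$ distinguishes the cases of Fact 3 for a small enough $\eta$. □

### 3.2 k-Median Algorithms without an Oracle

We need three ingredients: a fast sampler for single components, a small coverage instance that represents $\Phi$, and a fast solver for that instance. Lemmas 3 and 4 assume $\epsilon\le1/25$.

#### 3.2.1 Sampling One Component

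Call an uncertain graph *$\Lambda$-sparse* if $\sum_{e\subseteq S}p(e)\le\Lambda|S|$ for every $S\subseteq V$. Feng, Fu and Guo [10] reduce the total edge probability to $\tilde O(n)$ by contracting highly connected parts. Lemma 1 is a variant of that reduction. We include a proof because we need the bound for every subset.

**LEMMA 1.** *Let $\zeta\in(0,1/2)$ and $J=\lceil\log_2(n/\zeta)\rceil$. In $O((m+n)J)$ time one can construct an uncertain graph $G'$ on $V$, with at most $m$ edges, that has the following properties with probability at least $1-\zeta$:*

*(a) the worlds of $G$ and $G'$ can be coupled to have the same components with probability at least $1-\zeta$;*

*(b) $G'$ is $(8J+1)$-sparse.*

PROOF. Let $H$ be $G$ with all probabilities divided by $J$. Draw $\lceil32\ln(n^2/\zeta)\rceil$ worlds of $H$. Call an edge *strong* if its endpoints are connected in at least $3/4$ of them, and *weak* otherwise. By Hoeffding's inequality, with probability at least $1-\zeta$, every strong edge $uv$ has $\tau_H(u,v)\ge1/2$ and every weak edge has $\tau_H(u,v)\le7/8$. Assume this event.

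Let $G'$ consist of the weak edges, with their probabilities in $G$, and a spanning forest of the strong edges, with probability 1.

(a) The union of $J$ independent worlds of $H$ contains $e$ with probability at most $p(e)$. So the endpoints of a strong edge are disconnected in $G$ with probability at most $2^{-J}\le\zeta/n$. Give the weak edges the same states in $G$ and $G'$. With probability at least $1-\zeta$, the endpoints of every forest edge are connected in $G$, and then the components agree.

(b) A weak edge $e=uv$ is present and is a bridge in a world of $H$ with probability at least $(p(e)/J)(1-\tau_H(u,v))\ge p(e)/(8J)$. Bridges form a forest, so at most $|S|$ of them lie inside $S$. The weak edges inside $S$ therefore have total probability at most $8J|S|$. The spanning forest adds at most $|S|$. □

**LEMMA 2.** *In a $\Lambda$-sparse graph with $\Lambda\ge1$, after $O(m+n)$ preprocessing, an independent copy of $K(v)$ can be drawn in expected time $O(\Lambda\chi(v)\log n)$.*

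PROOF. Run a breadth-first search from $v$. When a node is processed, draw fresh states for all its edges. An edge is drawn a second time only when both its endpoints have been reached, so the output has the law of $K(v)$.

At each node, store the edges of probability 1 separately, and store prefix products of $1-p(e)$ for the others. The next present edge can then be found with one uniform draw and a binary search. The draws at $u$ are independent of whether $u$ is reached. Hence the expected time is $O(\log n)$ times
$$\chi(v)+\sum_u\sum_{e\ni u}p(e)\tau(v,u).$$

The presence of $e$ can only help connectivity, so $p(e)\tau(v,u)\le\Pr[e\text{ is present and }u\sim v]$. The double sum is thus at most twice the expected number of present edges in $K(v)$. In expectation, at most $\chi(v)$ of these are bridges.

If $e=ab$ is a present non-bridge in $K(v)$, then $v$ is connected to both $a$ and $b$ without using $e$. With $S_t=\{u:\tau(v,u)\ge t\}$, the expected number of such edges is at most
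$$\sum_{e=ab}p(e)\min\{\tau(v,a),\tau(v,b)\}=\int_0^1\sum_{e\subseteq S_t}p(e)\,dt\le\Lambda\int_0^1|S_t|\,dt=\Lambda\chi(v).\qquad\square$$

By (1), drawing one component of an $\tilde O(1)$-sparse graph takes expected time $\tilde O(n\mu)$. This factor $\mu$ will cancel the factor $1/\mu$ in the number of samples.

#### 3.2.2 Sampling with Random Thresholds

Let $q\in(1/(8n),1]$ be a guess for $\mu$. A *probe* is a random set $S\subseteq V$, generated as follows.

**Algorithm 2: Probe$(q)$**

1. Draw $v\in V$ and $t\in[0,1]$ uniformly. If $t<\epsilon q$, return $\emptyset$.
2. Draw $\lceil3\ln(2n^2/\epsilon)/(\epsilon^2t)\rceil$ copies of $K(v)$.
3. Return the set of nodes that occur in at least a $t$ fraction of the copies.

For a multiset $T$ of $kL$ tokens, let $Y_S(T)=\min\{1,|T\cap S|/L\}$, again counting multiplicities. Given a collection of probes, let $\hat\Phi(T)$ be the average of $Y_S(T)$ over it.

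**LEMMA 3.** *Let $L$ be 1 or a multiple of 20, and draw*
$$N(L,q)=\lceil9(kL\ln n+\ln(2/\delta))/(\epsilon^2q)\rceil$$
*independent probes. With probability at least $1-\delta$, every multiset $T$ of $kL$ tokens satisfies*
$$|\hat\Phi(T)-\Phi(T)|\le5\epsilon\max\{\mu,q\}.$$
*In an $\tilde O(1)$-sparse graph, a probe has expected size $\tilde O(n\mu)$ and takes expected time $\tilde O(n\mu/\epsilon^2)$.*

PROOF. Put $M=\max\{\mu,q\}$, so that $M\ge1/n$. We have $\Phi(T)\le\mu/\rho\le2M$. This is immediate for $L=1$ and follows from Theorem 1 otherwise.

Fix $v$ and $t\ge\epsilon q$, and apply Fact 1 to each node $c$ with $b=\max\{\tau(c,v),t\}$. Except with probability $\epsilon/n$,
$$\{c:\tau(c,v)\ge t/(1-\epsilon)\}\subseteq S\subseteq\{c:\tau(c,v)\ge(1-\epsilon)t\}.$$
In that case $z_v(t/(1-\epsilon))\le Y_S(T)\le z_v((1-\epsilon)t)$, where $z_v$ is defined with $w=\tau$. Integrating over $t$ and averaging over $v$ gives
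$$(1-\epsilon)\Phi(T)-\epsilon q-\frac\epsilon n\le\mathbb E[Y_S(T)]\le\frac{\Phi(T)}{1-\epsilon}+\frac\epsilon n .$$
So $\mathbb E[Y_S(T)]$ is within $4\epsilon M$ of $\Phi(T)$ and is at most $3M$.

Now apply Fact 1 with $b=3M$ and accuracy $\epsilon/3$. The probability that $\hat\Phi(T)$ deviates from its mean by $\epsilon M$ or more is at most $2\exp(-\epsilon^2MN(L,q)/9)\le\delta n^{-kL}$. There are at most $n^{kL}$ multisets, so the first claim follows.

Given $v$ and $t\ge\epsilon q$, the expected size of $S$ is at most $\chi(v)/t$. By Lemma 2, the expected time is $\tilde O(\chi(v)/(\epsilon^2t))$. The remaining claims follow from (1) and $\int_{\epsilon q}^1dt/t\le\ln(8n/\epsilon)$. □

To round a solution and assign the nodes, we also need the lower estimates $w$. We compute the *row* of a node $c$ only when it is first needed. Draw $\lceil3\ln(2n^2/\delta)/(\epsilon^2q)\rceil$ copies of $K(c)$, let $\hat\tau(c,v)$ be the fraction that contain $v$, and set
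$$w(c,v)=\max\{0,(1-\epsilon)\hat\tau(c,v)-\epsilon q\}.$$
For the analysis, imagine that all rows are drawn in advance. By Fact 1, with probability at least $1-\delta$, all pairs satisfy $|\hat\tau-\tau|\le\epsilon\max\{\tau,q\}$, and hence
$$(1-2\epsilon)\tau(c,v)-2\epsilon q\le w(c,v)\le\tau(c,v).\tag{6}$$
In an $\tilde O(1)$-sparse graph, a row takes expected time $\tilde O(n+n\mu/(\epsilon^2q))$.

#### 3.2.3 Computing the Tokens

We solve the fractional coverage problem on the probes by the multiplicative weights method of Garg and Könemann [12], organized in phases as in Fleischer [11].

**LEMMA 4.** *Consider $N$ probes of total size $s$. Let $W$ be the largest number of them that can be hit by $k$ nodes, and let $L\ge\epsilon^{-2}\ln(N+1)$ be an integer. In $O(L(n+N+s))$ time one can find a multiset $T$ of $kL$ tokens with $\hat\Phi(T)\ge(1-3\epsilon)W/N$.*

PROOF. If all probes are empty, any $T$ will do, so assume $W\ge1$. Start with $T$ empty, a weight $\beta_S=1$ for each probe, and $\alpha=1/k$. Write $\beta(\mathcal A)=\sum_{S\in\mathcal A}\beta_S$ and $D=\sum_S\beta_S+k\alpha$. Initially $D=N+1<(1+\epsilon)^L$.

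Run phases with thresholds $\theta=1,1+\epsilon,(1+\epsilon)^2,\dots$ Each phase visits every node $c$ once and maintains the family $\mathcal A=\{S\ni c:\beta_S<\theta\}$ during the visit. While $\beta(\mathcal A)+\alpha\le\theta|\mathcal A|$, it performs the following step:

- add a token at $c$;
- multiply $\beta_S$ by $1+\epsilon$ for each $S\in\mathcal A$, and multiply $\alpha$ by $1+\epsilon/k$.

Stop as soon as $D\ge(1+\epsilon)^L$.

Among families of probes containing $c$, the family $\mathcal A$ minimizes $\beta(\mathcal A)-\theta|\mathcal A|$. Weights never decrease. So throughout phase $\theta$, every family $\mathcal A'$ of probes with a common node satisfies
$$\beta(\mathcal A')+\alpha>\theta|\mathcal A'|/(1+\epsilon).$$
This is clear in the first phase, and in later phases it follows from the completion of the previous one. Split the $W$ probes hit by a best $k$-set into $k$ such families and add the inequalities. This gives $\theta W<(1+\epsilon)D$. In particular, the procedure stops within $L+1$ phases.

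A step increases $D$ by $\epsilon(\beta(\mathcal A)+\alpha)\le\epsilon(1+\epsilon)D|\mathcal A|/W$. Let $P$ be the sum of $|\mathcal A|$ over all steps. Then
$$(1+\epsilon)^L\le(N+1)\exp\big(\epsilon(1+\epsilon)P/W\big).$$
Using $\ln(1+\epsilon)\ge\epsilon-\epsilon^2/2$ and $\ln(N+1)\le\epsilon^2L$, we get $P\ge(1-3\epsilon)WL$.

Before the last step, $D<(1+\epsilon)^L\le(1+\epsilon/k)^{kL}$. Hence each probe takes part in at most $L$ steps, and there are at most $kL$ steps. After padding $T$ to $kL$ tokens, we have $\sum_S\min\{L,|T\cap S|\}\ge P$, which proves the guarantee. The visits cost $O(n+s)$ per phase, and the steps cost $O(P)=O(NL)$ in total. □

#### 3.2.4 The Complete Algorithm

**Algorithm 3: ProbeKM$(G,k,\epsilon_0,\delta_0)$**

1. Set $\epsilon=\epsilon_0/25$ and $\delta=\delta_0/(10n^3)$. Replace $G$ by the graph of Lemma 1 with $\zeta=\min\{\delta,\epsilon/n\}$.
2. For $q=1,\frac12,\frac14,\dots$, draw $N(1,q)$ probes and choose a $k$-set $C_q$ by greedy maximum coverage. Stop when $\hat\Phi(C_q)\ge2q$ or $q\le1/(4n)$. Keep this $q$ from now on.
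3. Set $L=20\lceil\epsilon^{-2}\ln(n/(\epsilon\delta))\rceil$. Draw $N(L,q)$ new probes and compute $T$ by Lemma 4.
4. Run Round$(T,w)$ independently $\lceil\epsilon^{-1}\ln(1/\delta)\rceil$ times. Keep the output $C$ that maximizes $F_w(C)=\frac1n\sum_v\max_{c\in C}w(c,v)$.
5. Assign each non-center $v$ to a center $c\in C$ that maximizes $w(c,v)$.

**THEOREM 3 (main theorem).** *Let $G$ be any uncertain graph, and let $\epsilon_0,\delta_0\in(0,1)$.*

*(a) ProbeKM runs in expected time $\tilde O(m+kn/\epsilon_0^6)$. With probability at least $1-\delta_0$, it returns a k-clustering with*
$$KM\ge\Big(1-\frac1e+\frac{\mathrm{OPT}^m_k}{100}-\epsilon_0\Big)\mathrm{OPT}^m_k .$$

*(b) If Steps 3 and 4 are replaced by $C=C_q$, the expected time is $\tilde O(m+kn/\epsilon_0^4)$, and the ratio is $1-1/e-\epsilon_0$ with probability at least $1-\delta_0$.*

PROOF. Until the last two paragraphs, all quantities refer to the sparsified graph, and we assume that Lemma 1, every use of Lemma 3, and (6) succeed.

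*Step 2.* If $q\ge\mu$, then $q\ge1/n$ and $\hat\Phi(C_q)\le(1+5\epsilon)q<2q$, so the loop continues. If $q\le\mu$, the greedy guarantee for maximum coverage gives $\hat\Phi(C_q)\ge\rho(1-5\epsilon)\mu\ge\mu/2$. So the loop stops no later than the first $q\le\mu/4$. The final guess therefore satisfies $\mu/8<q<\mu$, and $F(C_q)\ge(\rho-10\epsilon)\mu$.

*Step 3.* Since $q>1/(8n)$, we have $N(L,q)+1\le(n/(\epsilon\delta))^{20}$, so Lemma 4 applies. Lemma 3, applied to $L$ copies of an optimal center set, gives $W/N\ge(1-5\epsilon)\mu$. Hence
$$\Phi(T)\ge(1-3\epsilon)(1-5\epsilon)\mu-5\epsilon\mu\ge(1-13\epsilon)\mu .$$
By (6), $\Phi_w(T)\ge(1-17\epsilon)\mu$.

*Step 4.* By Theorem 1, each output of Round has expected value at least $g(\mu)-17\epsilon\mu$. Its value lies in $[0,\mu]$, so it is at least $g(\mu)-18\epsilon\mu$ with probability at least $\epsilon$. Except with probability $\delta$, some repetition reaches this value.

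*Step 5.* By (6), every $k$-set satisfies $F_w(C)\ge F(C)-4\epsilon\mu$, and the returned clustering has $KM\ge F_w(C)$. Thus $KM\ge g(\mu)-22\epsilon\mu$ in case (a), and $KM\ge(\rho-14\epsilon)\mu$ in case (b).

*Running time.* Step 1 costs $\tilde O(m+n)$. Every guess that is used has $\mu/q<8$, so the expected costs are as follows.

- Each of the $O(\log n)$ rounds of Step 2 costs $\tilde O(k/(\epsilon^2q))\cdot\tilde O(n\mu/\epsilon^2)=\tilde O(kn/\epsilon^4)$. Greedy coverage takes time linear in its input.
- The probes of Step 3 cost $\tilde O(kn/\epsilon^6)$. Their number and total size are $\tilde O(kn/\epsilon^4)$, so Lemma 4 also costs $\tilde O(kn/\epsilon^6)$.
- Steps 4 and 5 need $\tilde O(k/\epsilon^2)$ rows, each costing $\tilde O(n/\epsilon^2)$. The calls to Round cost $\tilde O(kn/\epsilon^3)$.

*The original graph.* Sparsification changes each connection probability, and hence the value of each clustering and the optimum, by at most $\epsilon/n$. Let $\mu\ge1/n$ now denote the original optimum. In case (a), the returned clustering has value at least
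$$g(\mu)-\epsilon\mu-22\epsilon(1+\epsilon)\mu-\epsilon\mu\ge g(\mu)-\epsilon_0\mu .$$
In case (b), its value is at least $(\rho-16\epsilon)\mu\ge(\rho-\epsilon_0)\mu$.

*Failures.* We excluded fewer than $10n$ events, each of probability at most $\delta$. Their total probability is at most $\delta_0/n^2$. Even after a failure, the graph is $n$-sparse and $\mu/q\le8n$. Later steps use fresh samples, so their conditional expected cost is at most $O(n^2)$ times the stated bound. The bounds on the expected time therefore hold unconditionally. □

### 3.3 Comparison with Existing Work

Since $\mu\ge1/n$, choosing $\epsilon_0=1/(200n)$ gives the ratio $1-1/e+\mu/200$ in polynomial time. On every instance, this exceeds the ratio that [15] obtains with an oracle. For fixed $\epsilon_0$, our time bound is never worse than that of [15] up to logarithms, and it is near-linear when $kn=O(m)$. Our dependence on $\epsilon_0$ is worse.

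Metric k-median algorithms give another benchmark, because $1-\tau$ satisfies the triangle inequality. The recent $(1+2/e+\epsilon)$-approximation [17] guarantees the value $1-(1+2/e+\epsilon)(1-\mu)$. This is better than $g(\mu)$ when $\mu$ exceeds about $0.671$ and $\epsilon$ is small. For $\mu\le2/3$ it is at most $\rho\mu$, and in that range we know of no earlier guarantee above $1-1/e$ for general $k$.

## 4. SOLVING THE K-CENTER PROBLEM

We assume $\nu>0$. Otherwise the edges of positive probability form more than $k$ components, which can be checked in linear time, and every clustering is optimal.

### 4.1 The Idea with an Oracle

Farthest-first traversal has to recognize pairs $b,v$ that may belong to one optimal cluster. The test used in [15] is essentially $\tau(b,v)\ge\nu^2$. We instead form the set $Q=\{a:\tau(a,b)\ge\nu\}$ and test whether $\Pr[v\sim Q]\ge\nu$.

If $b$ and $v$ have the same optimal center, that center lies in $Q$, so the test succeeds. Whenever the test succeeds, Fact 4 gives $\tau(b,v)\ge\nu^2$. The new test only compares probabilities with $\nu$, so it needs fewer samples.

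### 4.2 k-Center Algorithms without an Oracle

Since $\nu$ is unknown, we turn the test into a score. Take two independent collections of $R$ worlds. Let $\hat\tau(a,b)$ be the frequency of $a\sim b$ in the first, and let $\hat\pi(v,Q)$ be the frequency of $v\sim Q$ in the second. Define
$$Q(b,\theta)=\{a:\hat\tau(a,b)\ge\theta\},\qquad \mathrm{sc}(b,v)=\max\{\theta\in[0,1]:\hat\pi(v,Q(b,\theta))\ge\theta\}.$$
A feasible $\theta$ stays feasible when rounded up to a multiple of $1/R$, so the maximum exists.

Given the components of the worlds, all scores for one node $b$ can be computed in $O(nR)$ time. First compute $\hat\tau(\cdot,b)$. Then label every component in the second collection by the largest $\hat\tau(a,b)$ among its nodes. In a given world, $v\sim Q(b,\theta)$ holds exactly when the label of $v$'s component is at least $\theta$. A counting sort of the $R$ labels of $v$ yields its score.

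**Algorithm 4: ScoreKC$(G,k,\epsilon_0,\delta)$**

Set $\epsilon=\epsilon_0/4$. For $i=1,2,\dots$:

1. Set $q=2^{-i}$, $\delta_i=\delta/(8i^2)$ and $R=\lceil3\ln(4n^3/\delta_i)/(\epsilon^2q)\rceil$. Draw two new collections of $R$ worlds.
2. Choose any node $b_1$. For $j=1,\dots,k$, let $b_{j+1}$ minimize $\max_{l\le j}\mathrm{sc}(b_l,v)$ over $v\notin\{b_1,\dots,b_j\}$, and let $\sigma_j$ be this minimum.
3. If $\sigma_k\ge2q$, return the centers $b_1,\dots,b_k$, assigning every other node to a center of largest score.

**THEOREM 4.** *Let $\nu>0$ and $\epsilon_0,\delta\in(0,1)$. With probability at least $1-\delta$, ScoreKC returns a k-clustering with $KC\ge(1-\epsilon_0)\nu^2$. Its expected time is*
$$O\Big(\frac{kn+m}{\epsilon_0^2\,\nu}\Big(\ln\frac n\delta+\ln\ln\frac e\nu\Big)\Big).$$
*With sparsification, the same guarantee holds in expected time $\tilde O(m+kn/(\epsilon_0^2\nu))$.*

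PROOF. Call a round *good* if every estimate $\hat\tau(a,b)$ and $\hat\pi(v,Q(b,\theta))$ is within $\epsilon\max\{\pi,q\}$ of the probability $\pi$ that it estimates. Given the first collection, there are at most $n^2$ distinct sets $Q(b,\theta)$. By Fact 1 and a union bound over at most $2n^3$ estimates, round $i$ is good with probability at least $1-\delta_i$. A good round has two properties.

*(i) If $\theta=\mathrm{sc}(b,v)\ge2q$, then $\tau(b,v)\ge\theta^2/(1+\epsilon)^2$.* A probability whose estimate is at least $\theta$ must exceed $q$, and so it is at least $\theta/(1+\epsilon)$. This applies to $\Pr[v\sim Q(b,\theta)]$ and to $\tau(a,b)$ for every $a\in Q(b,\theta)$. The claim now follows from Fact 4.

*(ii) If $q\le\nu$, then $\sigma_k\ge(1-\epsilon)\nu$.* Among $b_1,\dots,b_{k+1}$, two nodes $b_l$ and $b_{j+1}$ with $l\le j$ have the same center $o$ in an optimal clustering. Put $\theta=(1-\epsilon)\nu$. Since $\tau(o,b_l)\ge\nu\ge q$, we have $o\in Q(b_l,\theta)$. Hence $\Pr[b_{j+1}\sim Q(b_l,\theta)]\ge\nu$, and its estimate is at least $\theta$. The sequence $\sigma_1,\dots,\sigma_k$ is non-decreasing, so $\sigma_k\ge\sigma_j\ge\mathrm{sc}(b_l,b_{j+1})\ge\theta$.

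Suppose that all rounds are good. On termination, $\sigma_k\ge(1-\epsilon)\nu$. This follows from (ii) if $q\le\nu$, and from the stopping rule otherwise. By (i),
$$KC\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\nu^2\ge(1-\epsilon_0)\nu^2 .$$

A round costs $O(R(m+kn))$. By (ii), any good round with $i\ge i_0=\lceil\log_2(4/\nu)\rceil$ is the last. From round $i_0$ on, each round therefore continues with probability at most $1/8$, while $R$ grows by a factor of at most 4. The expected total time is within a constant factor of the cost of round $i_0$, which is the first bound.

For the second bound, apply Lemma 1 in round $i$ with $\zeta=\delta_i/(2R)$, and draw the worlds from $G'$. Except with probability $2\delta_i$, the lemma succeeds and all $2R$ worlds have the same components as coupled worlds of $G$. Since $\sum_i3\delta_i<\delta$ and $3\delta_i<1/8$ for $i\ge2$, the analysis above still applies.

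When Lemma 1 succeeds, listing the present edges as in Lemma 2 produces a world in expected time $\tilde O(n)$. The failure case adds only $\tilde O(\zeta R(m+n))=\tilde O(m+n)$ in expectation. So a round costs $\tilde O(m+Rkn)$, and summing as before gives the second bound. □

### 4.3 Comparison with Existing Work

The first bound of Theorem 4 is that of [15, Theorem 13] with $\nu^2$ replaced by $\nu$, and the approximation guarantee is the same.

The approximation scheme of Feng, Fu and Guo [10] estimates a connection probability to relative error $\epsilon$ in time $\tilde O(m+n^2/\epsilon^2)$. Used as an oracle, it makes the k-center time polynomial regardless of $\nu$, so it is preferable for very small $\nu$. Even if only one run per center is charged, its bound contains the term $kn^2/\epsilon^2$. The corresponding term in Theorem 4 is smaller once $\nu$ exceeds $1/n$ by a sufficiently large polylogarithmic factor.

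## 5. RELATED WORK

The closest works are [4], [15] and the preliminary version [14] of the latter.

Grouping fractional centers before randomized rounding is standard in facility location and metric k-median; see Chudak and Shmoys [6] and Charikar and Li [5]. Anand and Lee [1] exploit the option of opening centers at clients to improve parameterized approximations for metric k-median. Theorem 1 builds on these ideas. Its contribution is the trade-off between bundles and sampled leaders that gives a gain linear in the optimum.

Reducing a problem to coverage by searching from random nodes is due to Borgs et al. [3], and guessing the optimum by repeated halving appears in [19]. Cohen et al. [7, 8] use weighted threshold sampling for utilities aggregated by a maximum. In their settings, a graph search reveals the utilities. Here each utility is itself a probability that must be estimated, and Algorithm 2 ties the cost of that estimate to the sampled threshold. Sparsification and the direct listing of present edges are both used in [10].

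## 6. CONCLUSION

For undirected graphs with independent edges, we have raised the k-median ratio to $1-1/e+\mathrm{OPT}^m_k/100-\epsilon$ and reduced the expected time to $\tilde O(m+kn)$ for fixed $\epsilon$. We have also saved a factor $1/\mathrm{OPT}^c_k$ in the k-center time of [15].

Two questions remain open. Theorem 2(b) concerns product matrices, so the further structure of uncertain graphs might allow a gain of larger order than $\mathrm{OPT}^m_k$. We also do not know whether the term $kn$ in the running time is necessary.
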